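\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newenvironment{pf}{\noindent{\bf Proof.}\enspace}{\hfill$\square$\medskip}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Id{{\rm Id}}
\def\Cov{{\rm Cov}}
\def\eff{{\rm eff}}
\def\dd{{\rm d}}
\def\cE{{\cal E}}
\def\cN{{\cal N}}
\def\cF{{\cal F}}

\begin{document}

\title{On the exact loss of efficiency in distribution free tests without transformation for perturbed dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study goodness-of-fit tests for a smooth $d$-dimensional parametric hypothesis on the trend of a diffusion process with small noise. We ask whether the choice of the estimator can replace the model dependent transformation of the residual process. The statistic is a fixed continuous seminorm of this process, and the estimators are regular and asymptotically Gaussian jointly with the noise. We prove that if the limit law of the statistic is the same in all models, then the $D$-efficiency of the estimator is at most the geometric mean of the numbers $(1+\rho_i)/2$. Here $\rho_i$ are the canonical correlations between the score and the directions which the seminorm ignores. An explicit one-step estimator attains this bound in every model; it needs no randomization if the $\rho_i$ are positive. With the minimum distance or the maximum likelihood estimator no nonzero seminorm is distribution free. For i.i.d.\ observations our inequality shows that, in the same class of estimators, the half-sample method is the most efficient way to recover the classical limit law of a norm of the empirical process.
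\end{abstract}

\section{Introduction}

This paper deals with goodness-of-fit tests for a diffusion process with small noise when the null hypothesis contains an unknown parameter. A test is called asymptotically distribution free (ADF) if the null limit law of its statistic is the same for all models and all values of the parameter. One table of thresholds then serves everywhere.

The difficulty is classical in the i.i.d.\ case. Under a simple hypothesis the empirical process converges to a Brownian bridge $B$. When an estimator is substituted for the parameter, the limit becomes
\begin{equation}\label{iid}
B_t-\xi^{\top}\int_0^t h(s)\,\dd s,
\end{equation}
where $h$ is the score function in the scale $t=F(\vartheta,x)$ and $\xi$ is the limit of the normalized error of estimation (Darling \cite{Dar}, Durbin \cite{Du73}). Two ways of restoring a standard limit are of interest here. The first acts on the process, by the martingale transformation or the unitary rotations of Khmaladze \cite{Kh81,Kh16}. The second acts on the estimator. If the maximum likelihood estimator (MLE) is computed from one half of the sample and the empirical distribution function from the whole sample, then \eqref{iid} is again a Brownian bridge. This device of Rao and Durbin (see \cite{Du76,St}) was recently extended to time series by Davis and Fernandes \cite{DF}. It needs no transformation, but its estimator has efficiency $1/2$.

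Suppose now that we observe
\begin{equation}\label{sde}
\dd X_t=S(X_t)\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=x_0,\quad 0\le t\le 1,
\end{equation}
and test, as $\varepsilon\to0$, the hypothesis
$$
{\cal H}_0:\quad S(x)=S(\vartheta,x),\qquad \vartheta\in\Theta\subset\mathbb R^d .
$$
ADF tests based on the MLE were obtained by Kutoyants \cite{Ku15}; see \cite{KK} for ergodic diffusions. Ben Abdeddaiem \cite{BA} used the minimum distance estimator (MDE), with $d=1$. The limit of the residual process is then
$$
U_t=W_t-\int_0^1 g\,\dd W\int_0^t h(s)\,\dd s
$$
with two different functions $g$ and $h$. By solving a Fredholm equation built from them, she found a linear transformation of $U$ into a Wiener process. The formula is long and depends on the model, and she concluded that in the absence of the MLE one should rather look for a different test.

The Fredholm equation of \cite{BA} depends on the estimator through $g$. In this work we ask whether some estimator makes the transformation unnecessary, and how efficient such an estimator can be.

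We fix a continuous seminorm $q$ on the space of paths and apply it to the residual process. This covers the statistics of Kolmogorov--Smirnov and Cram\'er--von Mises types, also after a bounded linear transformation that does not depend on the model. Let $\rho_1,\dots,\rho_d$ be the canonical correlations between the score and the directions on which $q$ vanishes. We consider smooth identifiable models, and regular estimators whose error is asymptotically Gaussian jointly with $W$. Denote by ${\rm I}$ the Fisher information and by $\Sigma$ the limit covariance of the estimator. The main results are Theorems \ref{T1}--\ref{T3}. They show that if the test is ADF, \emph{whatever its limit law}, then
\begin{equation}\label{main}
\frac1{\det({\rm I}\,\Sigma)}\le\prod_{i=1}^d\frac{1+\rho_i}{2},
\end{equation}
and that an explicit estimator gives an ADF test with equality in every model. In particular:
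\begin{itemize}
\item For the MDE and for the MLE no $q\ne0$ gives an ADF test. So the dependence of the transformation of \cite{BA} on the model cannot be removed.
\item If $d=1$ and $\partial S/\partial\vartheta>0$, then a non-randomized estimator allows us to replace this transformation by $U_t-tU_1$ and to use the classical Cram\'er--von Mises table. If $\partial S/\partial\vartheta$ varies by a factor of at most $4$ along the limit trajectory, its efficiency is at least $0.9$.
\item In the i.i.d.\ case, an estimator of this class which restores the classical limit law of even one continuous norm has efficiency at most $1/2$.
\end{itemize}

We proceed as follows. First we show that the small ball probabilities of $q(U)$ are controlled by a finite determinant. For the supremum over $[0,\tau]$ it is the determinant of the Fredholm equation of \cite{BA}. Next we show that the ADF property forces this determinant to be at least $1$. A matrix inequality then gives \eqref{main}, and its case of equality identifies the estimator.

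The works \cite{Du76,St,DF} give sufficient conditions for a standard limit; we know of no earlier bound of the type \eqref{main}. For the $L^2$-norm, the small ball probabilities of finite-dimensional perturbations of a Gaussian process were compared, also through a determinant, by Nazarov \cite{Na} and Petrova \cite{Pe}. We need a one-sided comparison for all seminorms and for perturbations with $g\ne h$, and obtain it from the inequalities of Anderson and \v Sid\'ak. The geometry behind our estimator is not new: it is that of Theil's BLUS residuals in linear regression \cite{Th} and of Khmaladze's rotations \cite{Kh16}. The main contribution is the lower bound, which uses the law of a single real statistic and does not assume that the whole process has a standard limit. Section \ref{S7} shows to what extent its assumptions can be relaxed.

\section{Estimators}\label{S2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2=L^2[0,1]$, and put
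$$
W[f]=\int_0^1f\,\dd W,\qquad (Jf)_t=\int_0^tf(s)\,\dd s .
$$
On vector functions these operations act componentwise. A dot denotes the gradient in $\vartheta$. Let $x_t(\vartheta)$ solve $\dd x_t=S(\vartheta,x_t)\,\dd t$ with initial value $x_0$, and let
$$
h(\vartheta,t)=\dot S(\vartheta,x_t(\vartheta)),\qquad {\rm I}(\vartheta)=\int_0^1h(\vartheta,t)h(\vartheta,t)^\top\dd t .
$$
The dimension $d$ is fixed. A \emph{model} is a triple $(\Theta,S,x_0)$ which satisfies the following condition.

\medskip\noindent
${\cal R}$. {\it The set $\Theta$ is open, bounded and convex. The first and second derivatives of $S$ are continuous and bounded on $\bar\Theta\times\mathbb R$. For every $\vartheta\in\Theta$ the matrix ${\rm I}(\vartheta)$ is nondegenerate, and $x(\vartheta')\ne x(\vartheta)$ for all $\vartheta'\in\bar\Theta\setminus\{\vartheta\}$.}
\medskip

By Gronwall's lemma, under ${\cal H}_0$,
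\begin{equation}\label{gron}
\sup_t|X_t-x_t(\vartheta)|\le C\varepsilon\sup_t|W_t| .
\end{equation}
Estimators take values in $\bar\Theta$ and may be randomized. We say that $\bar\vartheta_\varepsilon$ belongs to the class ${\cal G}$ if, for every $\vartheta\in\Theta$,
$$
\big(W,\ \varepsilon^{-1}(\bar\vartheta_\varepsilon-\vartheta)\big)\Longrightarrow(W,\xi),
$$
where
\begin{equation}\label{G}
(W,\xi)\ \mbox{is centered Gaussian},\qquad \Ex\,\xi\,W[h]^\top=\Id .
\end{equation}
By Le Cam's third lemma the last equality expresses the regularity of the estimator. We can write $\xi=W[g]+\zeta$, where $\int gh^\top\dd t=\Id$ and $\zeta$ is independent of $W$. The estimator is called \emph{asymptotically linear} if $\zeta=0$. Its $D$-efficiency is
$$
\eff=\det({\rm I}\,\Sigma)^{-1/d},\qquad \Sigma=\Cov\,\xi .
$$

The MLE and the MDE are asymptotically linear members of ${\cal G}$ (see \cite{Ku94}). The MDE $\vartheta^*_\varepsilon$ minimizes $\|X-x(\vartheta)\|$ over $\bar\Theta$. For our construction we need only that
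\begin{equation}\label{mde}
\vartheta^*_\varepsilon-\vartheta=O_{\Pb}(\varepsilon).
\end{equation}
Indeed, $\|x(\vartheta^*_\varepsilon)-x(\vartheta)\|\le2\|X-x(\vartheta)\|=O_{\Pb}(\varepsilon)$. The components of $\dot x$ are linearly independent, because $\dd\dot x_t/\dd t=S'_x\,\dot x_t+h$. Hence ${\cal R}$ and compactness give $\|x(\vartheta')-x(\vartheta)\|\ge c(\vartheta)|\vartheta'-\vartheta|$ on $\bar\Theta$ with $c(\vartheta)>0$, and \eqref{mde} follows.

\section{Basic statistic}\label{S3}

Introduce the residual process
$$
U_\varepsilon(\vartheta,t)=\frac1\varepsilon\Big(X_t-x_0-\int_0^tS(\vartheta,X_s)\,\dd s\Big).
$$
At $\vartheta^*_\varepsilon$ it differs by $O_{\Pb}(\varepsilon)$ from the process to which the transformation of \cite{BA} is applied. Let $\vartheta$ be the true value. By Taylor's formula and \eqref{gron}, for $\vartheta+\varepsilon z\in\bar\Theta$,
\begin{equation}\label{tay}
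\begin{split}
&\dd U_\varepsilon(\vartheta+\varepsilon z,t)=\dd W_t-\big(z^\top h(\vartheta,t)+r_\varepsilon(z,t)\big)\dd t,\\
&|r_\varepsilon(z,t)|\le C\varepsilon|z|\big(|z|+\sup_s|W_s|\big).
\end{split}
\end{equation}
Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at $0$, with the uniform norm. For an estimator of the class ${\cal G}$ we obtain, in $C_0$,
$$
U_\varepsilon(\bar\vartheta_\varepsilon,\cdot)\Longrightarrow U=W-\xi^\top H,\qquad H=Jh .
$$
We put $U[f]=W[f]-\xi^\top\langle h,f\rangle$.

Let $q$ be a continuous seminorm on $C_0$. Our statistic is
$$
\Delta_\varepsilon=q\big(U_\varepsilon(\bar\vartheta_\varepsilon,\cdot)\big)\Longrightarrow q(U).
$$
Define the space of ignored directions and its complement,
$$
\cN=\{f\in L^2:\ q(Jf)=0\},\qquad \cE=\cN^\perp ,
$$
and let $\Pi$ be the orthogonal projection on $\cN$. Put
$$
\tilde h={\rm I}^{-1/2}h,\qquad R=\Big(\int_0^1(\Pi\tilde h)(\Pi\tilde h)^\top\dd t\Big)^{1/2}.
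$$
The eigenvalues $\rho_1,\dots,\rho_d\in[0,1]$ of $R$ are the canonical correlations mentioned above. We denote
$$
\eff_q=\prod_{i=1}^d\Big(\frac{1+\rho_i}2\Big)^{1/d}.
$$
If $q$ is a norm, then $\cN=\{0\}$ and $\eff_q=1/2$.

We shall use the following representation of $q$. Take a dense sequence $w_n$ in $C_0$. By the Hahn--Banach theorem there are linear functionals $\ell_n$ with $|\ell_n|\le q$ and $\ell_n(w_n)=q(w_n)$. Then $q=\sup_n|\ell_n|$. Write $\ell_n(w)=\int w\,\dd\mu_n$ and $f_n(t)=\mu_n((t,1])$. We have $\ell_n(Jf)=\langle f_n,f\rangle$ and $\ell_n(W)=W[f_n]$ a.s. Therefore $\cE$ is the closed linear span of the $f_n$, and
\begin{equation}\label{sup}
q(W)=\sup_n|W[f_n]|,\qquad q(U)=\sup_n|U[f_n]| .
\end{equation}
Since $q$ is bounded by a multiple of the uniform norm, $\Pb(q(W)\le r)>0$ for all $r>0$. We say that \emph{$U$ is a Wiener process on $\cE$} if $(U[f])_{f\in\cE}$ and $(W[f])_{f\in\cE}$ have the same law. In this case $q(U)$ has the law of $q(W)$.

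\section{Lower bound}\label{S4}

The first theorem concerns only the limit process.

\begin{theorem}\label{T1}
Let $h_1,\dots,h_d\in L^2$ be linearly independent, let $(W,\xi)$ satisfy \eqref{G}, and let $q$ be a continuous seminorm on $C_0$. Then
\begin{equation}\label{ratio}
\liminf_{r\downarrow0}\frac{\Pb(q(U)\le r)}{\Pb(q(W)\le r)}\ \ge\ \Big(\frac{\eff}{\eff_q}\Big)^d .
\end{equation}
Suppose in addition that
\begin{equation}\label{dom}
\Pb(q(U)\le r)\le\Pb(q(W)\le r)\quad\mbox{for all small }r>0 .
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[\rm(a)] $\eff\le\eff_q$.
\item[\rm(b)] If $\eff=\eff_q$, then $U$ is a Wiener process on $\cE$. If moreover $R$ is nondegenerate, then
$$
\xi={\rm I}^{-1/2}(\Id+R)^{-1}\,W\big[\tilde h+R^{-1}\Pi\tilde h\big].
$$
\item[\rm(c)] The matrix $\Cov\,\zeta+\int(\Pi g)(\Pi g)^\top\dd t$ is nondegenerate. In particular, $\zeta\neq0$ if $\dim\cN<d$.
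\end{itemize}
\end{theorem}

\begin{pf}
We divide the proof into four steps.

\textbf{\textit{Step 1: Coordinates.}} Let $O$ be an orthogonal matrix which diagonalizes $R$. Replace $h$ by $O\tilde h$ and $\xi$ by $O\,{\rm I}^{1/2}\xi$. This preserves $U$, $\eff$ and \eqref{G}. So we may suppose that
$$
\langle h_i,h_j\rangle=\delta_{ij},\qquad\langle\Pi h_i,\Pi h_j\rangle=\rho_i^2\delta_{ij},
$$
with $\rho_i<1$ for $i\le p$ and $\rho_i=1$ for $i>p$. Then
$$
h_i=\sigma_ie_i+\rho_ik_i,\qquad\sigma_i=\sqrt{1-\rho_i^2}.
$$
Here $e_1,\dots,e_p$ are orthonormal in $\cE$, the functions $k_i$ with $\rho_i>0$ are orthonormal in $\cN$, and terms with a zero coefficient are omitted.

Let $\cE_0$ be the orthogonal complement of $e_1,\dots,e_p$ in $\cE$, and let $\cF=\sigma(W[f],\,f\in\cE_0)$. The space $\cE_0$ is orthogonal to all $h_i$, so $U[f]=W[f]$ for $f\in\cE_0$. Introduce the $p$-vectors $v$ and $u$ with components
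$$
v_i=W[e_i],\qquad u_i=U[e_i]=v_i-\sigma_i\xi_i ,
$$
and put
$$
m=\Ex(u\mid\cF),\qquad\Gamma=\Cov(u-m).
$$
Given $\cF$, the vector $v$ has the law ${\rm N}(0,\Id)$ and $u$ has the law ${\rm N}(m,\Gamma)$. The components of $m$ have the form $W[f]$ with $f\in\cE_0$. If $p=0$, then $q(U)=q(W)$ and we put $\det\Gamma=1$.

\textbf{\textit{Step 2: Small balls.}}
\begin{Lem}\label{L1}
The lower limit in \eqref{ratio} is at least $(\det\Gamma)^{-1/2}$. It is infinite if $\Gamma$ is degenerate.
\end{Lem}

\begin{pf}
We use two classical facts about a centered Gaussian sequence $Y_0,Y_1,\dots$ The inequality of \v Sid\'ak \cite{Si} states that
$$
\Pb\big(|Y_0|\le c,\ \sup_{n\ge1}|Y_n|\le r\big)\ge\Pb(|Y_0|\le c)\,\Pb\big(\sup_{n\ge1}|Y_n|\le r\big).
$$
The inequality of Anderson \cite{An} implies that adding an independent random sequence to $(Y_n)$ cannot increase $\Pb(\sup_n|Y_n|\le r)$. Both pass from finite to infinite sequences by monotone convergence.

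Denote by $\Pb_r$ the conditional probability given $q(W)\le r$. Let $f\in\cE$ and $c,\delta>0$. Choose a finite linear combination $f'$ of the $f_n$ with $\|f-f'\|\le\delta$. By \eqref{sup} we have $|W[f']|\le C(f')\,r$ under $\Pb_r$. By \v Sid\'ak's inequality,
$$
\Pb_r\big(|W[f-f']|>c\big)\le\Pb\big(|W[f-f']|>c\big)\le\delta^2/c^2 .
$$
As $\delta$ is arbitrary, $\Pb_r(|W[f]|>2c)\to0$ when $r\to0$. In particular, $(v,m)\to0$ in $\Pb_r$-probability.

Write $f_n=f_n^0+c_n^\top e$ with $f_n^0\in\cE_0$ and $c_n\in\mathbb R^p$, and put
$$
\Psi(z)=\sup_n\big|W[f_n^0]+c_n^\top z\big|,\qquad z\in\mathbb R^p .
$$
This random function is $\cF$-measurable, $q(W)=\Psi(v)$ and $q(U)=\Psi(u)$. Suppose that $\Gamma$ is nondegenerate. Conditioning on $\cF$ gives
$$
\frac{\Pb(\Psi(u)\le r)}{\Pb(\Psi(v)\le r)}=\frac1{\sqrt{\det\Gamma}}\int\exp\Big\{\frac{|v|^2-(v-m)^\top\Gamma^{-1}(v-m)}2\Big\}\,\dd\Pb_r .
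$$
The integrand is positive and tends to $1$ in $\Pb_r$-probability. Hence the lower limit of the integral is at least $1$.

If $\Gamma$ is degenerate, replace $u$ by $u+\delta\eta$, where $\eta\sim{\rm N}(0,\Id)$ is independent of $(W,\xi)$. By Anderson's inequality this does not increase $\Pb(\Psi(u)\le r)$. The previous argument gives the bound $\det(\Gamma+\delta^2\Id)^{-1/2}$, and we let $\delta\to0$.
\end{pf}

\textbf{\textit{Step 3: A determinant inequality.}}
\begin{Lem}\label{L2}
We have
\begin{equation}\label{det}
\det\Sigma\ \ge\ \sqrt{\det\Gamma}\ \prod_{i=1}^d\frac2{1+\rho_i}.
\end{equation}
If equality holds, then $m=0$, $\Gamma=\Id$, and $\xi_i=W[h_i+k_i]/(1+\rho_i)$ for all $i$ with $\rho_i>0$.
\end{Lem}

\begin{pf}
Put $s=W[h]$. By \eqref{G}, $\Sigma=\Id+\Cov(\xi-s)\ge\Id$. So we may suppose that $\Gamma$ is nondegenerate.

Let $\Sigma_p$ be the upper left $p\times p$ block of $\Sigma$. The ratio $\det\Sigma_p/\det\Sigma$ is the determinant of the lower right block of $\Sigma^{-1}$, and $\Sigma^{-1}\le\Id$. Therefore $\det\Sigma\ge\det\Sigma_p$. In the case of equality this block is the identity, so the last $d-p$ rows of the nonnegative matrix $\Id-\Sigma^{-1}$ vanish. Then $\Sigma_{ii}=1$ and $\xi_i=s_i$ for $i>p$. This is the stated formula, since $k_i=h_i$ and $\rho_i=1$ for these $i$.

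In the rest of the proof all vectors and matrices have size $p$. Thus $R={\rm diag}(\rho_i)$, and we put $D={\rm diag}(\sigma_i)$. Let $\kappa_i=W[k_i]$ if $\rho_i>0$. For the other $i$, let $\kappa_i$ be independent standard normal variables, independent of $(W,\xi)$. Define
\begin{equation}\label{y}
y=Rv-D\kappa .
\end{equation}
Then $y\sim{\rm N}(0,\Id)$. Since $s=Dv+R\kappa$, we have $v=Ds+Ry$.

Put $u'=u-m$ and $C=\Ex\,yu'^\top$. By \eqref{G}, $\Ex\,us^\top=D-D=0$. Also $\Ex\,ms^\top=0$, because $\cE_0$ is orthogonal to $h$. Hence $\Ex\,vu'^\top=RC$. Further, $D\xi=(v-u')-m$, and $m$ is independent of $(v,u')$. We obtain
\begin{align}
D\Sigma_pD&=\Id+\Gamma-RC-C^\top R+\Cov\,m\nonumber\\
&=M_1+M_2+(\Id-C)^\top R\,(\Id-C)+\Cov\,m,\label{dec}
\end{align}
where
$$
M_1=\Id-R,\qquad M_2=\Gamma-C^\top RC .
$$
The covariance matrix of $(y,u')$ is nonnegative, so $C^\top C\le\Gamma$ and $C\Gamma^{-1}C^\top\le\Id$. As all $\rho_i<1$, the matrices $M_1$ and $M_2$ are positive definite, and
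$$
\det M_2=\det\Gamma\,\det\big(\Id-R^{1/2}C\Gamma^{-1}C^\top R^{1/2}\big)\ge\det\Gamma\,\det M_1 .
$$
The last two terms of \eqref{dec} are nonnegative matrices. By the concavity of $\ln\det$,
$$
\det(D\Sigma_pD)\ge\det(M_1+M_2)\ge2^p\sqrt{\det M_1\det M_2}\ge2^p\sqrt{\det\Gamma}\,\det M_1 .
$$
Since $(\det D)^2=\det M_1\prod_{i\le p}(1+\rho_i)$, this proves \eqref{det}.

In the case of equality the last two terms of \eqref{dec} vanish and, by strict concavity, $M_1=M_2$. Thus $m=0$ and $R^{1/2}C=R^{1/2}$. It follows that $C^\top RC=R$ and $\Gamma=\Id$. If $\rho_i>0$, then $C_{ii}=1$. The variables $y_i$ and $u_i$ have unit variances, so $u_i=y_i$. Finally,
\begin{equation}\label{xi}
\xi_i=\frac{v_i-y_i}{\sigma_i}=\frac{\sigma_iv_i}{1+\rho_i}+\kappa_i=\frac{s_i+\kappa_i}{1+\rho_i},
\end{equation}
which is the stated formula.
\end{pf}

\textbf{\textit{Step 4: Conclusion.}} Inequality \eqref{det} says that $(\det\Gamma)^{-1/2}\ge(\eff/\eff_q)^d$. With Lemma \ref{L1} this gives \eqref{ratio}. Under \eqref{dom}, Lemma \ref{L1} gives $\det\Gamma\ge1$, and (a) follows.

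If $\eff=\eff_q$, then \eqref{det} is an equality. Hence $u$ is standard normal and independent of $\cF$, so $U$ is a Wiener process on $\cE$. The formula in (b) is that of Lemma \ref{L2}, written in the original coordinates.

Suppose that the matrix in (c) annihilates a vector $c\ne0$. Then $c^\top\xi=W[f]$ with $f=c^\top g\in\cE$, and $\langle h,f\rangle=c$ by \eqref{G}. Therefore $U[f]=W[f]-c^\top\xi=0$. Write $f=f^0+\lambda^\top e$ with $f^0\in\cE_0$. Here $\lambda\ne0$, because $\langle h,f\rangle\ne0$. The variable $\lambda^\top u=-W[f^0]$ is $\cF$-measurable, which contradicts $\det\Gamma\ge1$.
\end{pf}

\textbf{Remark.} Let $d=1$, $\zeta=0$ and $q(w)=\sup_{t\le\tau}|w_t|$, with $h\not\equiv0$ on $[0,\tau]$. Then $\cE=L^2[0,\tau]$, and the definition of $\Gamma$ gives
$$
\Gamma=\Big(1-\int_0^\tau gh\,\dd t\Big)^2+\int_0^\tau h^2\,\dd t\int_\tau^1g^2\,\dd t .
$$
This is the denominator $K(\tau)$ in the solution of the Fredholm equation in \cite[Section 4]{BA}.

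\medskip
Condition \eqref{dom} holds trivially if $q(U)$ has the same law as under a simple hypothesis. We now show that it holds for every ADF test, with any limit law.

\begin{theorem}\label{T2}
Let $q$ be a continuous seminorm on $C_0$, and let an estimator of the class ${\cal G}$ be chosen in every model. Suppose that the limit law of $\Delta_\varepsilon$ is the same for all models and all $\vartheta$. Then \eqref{dom} holds in every model and at every $\vartheta$. Consequently so do the statements {\rm(a)--(c)} of Theorem \ref{T1}, and in particular \eqref{main}.
\end{theorem}

\begin{pf}
Let $\phi_1,\dots,\phi_d$ be smooth functions with compact support, linearly independent on $[0,1]$. Consider
\begin{equation}\label{lin}
S(\vartheta,x)=1+\vartheta^\top\phi(x),\qquad x_0=0 .
\end{equation}
At $\vartheta=0$ we have $x_t=t$ and $h=\phi$. If $\Theta$ is a small ball around $0$, then ${\rm I}(\vartheta)$ is nondegenerate by continuity. The equality $x(\vartheta')=x(\vartheta)$ gives $(\vartheta'-\vartheta)^\top h(\vartheta,\cdot)=0$, hence $\vartheta'=\vartheta$. So \eqref{lin} satisfies ${\cal R}$.

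Denote by $F$ the common limit distribution function, and fix $n$. Choose $\phi_i$ which coincide on $[0,1]$ with linearly independent polynomials orthogonal to $f_1,\dots,f_n$. In the model \eqref{lin} at $\vartheta=0$ we have $U[f_j]=W[f_j]$ for $j\le n$, whatever the estimator. By \eqref{sup},
$$
F(r)\le\Pb\Big(\max_{j\le n}|W[f_j]|\le r\Big).
$$
Letting $n\to\infty$, we get $F(r)\le\Pb(q(W)\le r)$ for all $r$.
\end{pf}

\section{Test}\label{S5}

We now attain the bound. The functions $h,\tilde h,{\rm I},R$ are those of Sections \ref{S2} and \ref{S3}, regarded as functions of $\vartheta$. Put $R_\delta=(R^2+\delta\,\Id)^{1/2}$ and
\begin{align*}
g_\delta&={\rm I}^{-1/2}(\Id+R)^{-1}\big(\tilde h+R_\delta^{-1}\Pi\tilde h\big),\\
Q_\delta&=\sqrt\delta\ {\rm I}^{-1/2}(\Id+R)^{-1}R_\delta^{-1}.
\end{align*}
In general we take $\delta=\sqrt\varepsilon$. If $R(\vartheta)$ is nondegenerate for all $\vartheta\in\Theta$, we may take $\delta=0$.

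Let $\vartheta^\circ_\varepsilon$ be a point of the finite grid $\varepsilon\mathbb Z^d\cap\Theta$ nearest to the MDE. Let $\eta\sim{\rm N}(0,\Id)$ be independent of the observations. Define the one-step estimator
\begin{equation}\label{est}
\bar\vartheta_\varepsilon=\vartheta^\circ_\varepsilon+\int_0^1g_\delta(\vartheta^\circ_\varepsilon,t)\,\big[\dd X_t-S(\vartheta^\circ_\varepsilon,X_t)\,\dd t\big]+\varepsilon\,Q_\delta(\vartheta^\circ_\varepsilon)\,\eta ,
\end{equation}
projected on $\bar\Theta$ if necessary. The stochastic integral is computed at each point of the grid before $\vartheta^\circ_\varepsilon$ is substituted, so it is well defined. This discretization is due to Le Cam (see \cite[Section 5.7]{vdV}). For $\delta=0$ the estimator is not randomized.

\begin{theorem}\label{T3}
Let $q\ne0$ be a continuous seminorm on $C_0$. In every model the estimator \eqref{est} belongs to ${\cal G}$, and for every $\vartheta\in\Theta$
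$$
\Sigma=2\,{\rm I}^{-1/2}(\Id+R)^{-1}{\rm I}^{-1/2},\qquad\eff=\eff_q,\qquad\Delta_\varepsilon\Longrightarrow q(W).
$$
Thus the test which rejects ${\cal H}_0$ when $\Delta_\varepsilon>c_\alpha$, where $\Pb(q(W)>c_\alpha)=\alpha$, is ADF and has asymptotic size $\alpha\in(0,1)$.

Suppose moreover that $\dim\cN=d$ and $R(\vartheta)$ is nondegenerate. Let the true trend be $S(\vartheta,x)+\varepsilon A(x)$ with a bounded Lipschitz function $A$, and put $a(t)=A(x_t(\vartheta))$. Then $\Delta_\varepsilon\Longrightarrow q(W+Jb)$, where
$$
b\in\cE,\qquad\|b\|=\min_{c\in\mathbb R^d}\|a-c^\top h\| .
$$
\end{theorem}

The last statement means that the shift of the limit process carries all the distance from the local alternative to the hypothesis.

\medskip
\begin{pf}
\textbf{\textit{Step 1.}} Let $\vartheta_\varepsilon=\vartheta+\varepsilon z_\varepsilon$ with a bounded deterministic sequence $z_\varepsilon$. By ${\cal R}$, the maps $\vartheta\mapsto\tilde h\in L^2$ and $\vartheta\mapsto R^2$ are locally Lipschitz. For symmetric matrices $M,M'\ge\delta\,\Id$, the formula $M^{-1/2}=\pi^{-1}\int_0^\infty(M+\lambda)^{-1}\lambda^{-1/2}\dd\lambda$ gives, in the operator norm,
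$$
|M^{-1/2}-M'^{-1/2}|\le\tfrac12\,\delta^{-3/2}|M-M'| .
$$
For $\delta=\sqrt\varepsilon$ we obtain $R_\delta^{-1}(\vartheta_\varepsilon)-R_\delta^{-1}(\vartheta)=O(\varepsilon^{1/4})$, while $|R_\delta^{-1}|\le\varepsilon^{-1/4}$. Moreover, $R_\delta^{-1}\Pi\tilde h$ is bounded in $L^2$ and $|\sqrt\delta R_\delta^{-1}|\le1$. Consequently
$$
\|g_\delta(\vartheta_\varepsilon)-g_\delta(\vartheta)\|\to0,\qquad Q_\delta(\vartheta_\varepsilon)-Q_\delta(\vartheta)\to0 .
$$
For $\delta=0$ this follows from continuity.

Pass to the coordinates of the proof of Theorem \ref{T1} at the point $\vartheta$, and rotate $\eta$ by the same matrix $O$. The components of $R_\delta^{-1}\Pi\tilde h$ become $\rho_i(\rho_i^2+\delta)^{-1/2}k_i$. Hence $g_\delta(\vartheta_\varepsilon)\to g$ and $Q_\delta(\vartheta_\varepsilon)\to Q$, where $Q$ is diagonal and
$$
g_i=\frac{h_i+k_i}{1+\rho_i},\quad Q_{ii}=0\quad\mbox{if }\rho_i>0;\qquad g_i=h_i,\quad Q_{ii}=1\quad\mbox{if }\rho_i=0 .
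$$
As $\langle k_i,h_j\rangle=\rho_i\delta_{ij}$, we have $\int gh^\top\dd t=\Id$.

\textbf{\textit{Step 2.}} Denote by $T_\varepsilon$ the right side of \eqref{est} with $\vartheta_\varepsilon$ in place of $\vartheta^\circ_\varepsilon$. By \eqref{tay} and Step 1,
$$
\varepsilon^{-1}(T_\varepsilon-\vartheta)=z_\varepsilon+W[g]-\int_0^1gh^\top\dd t\;z_\varepsilon+Q\eta+o_{\Pb}(1)=W[g]+Q\eta+o_{\Pb}(1).
$$
For each $L$ the number of grid points within the distance $L\varepsilon$ of $\vartheta$ is bounded, so this expansion holds for all of them simultaneously. By \eqref{mde} it holds for $\bar\vartheta_\varepsilon$. Thus $\bar\vartheta_\varepsilon\in{\cal G}$ and
$$
\xi_i=\frac{s_i+\kappa_i}{1+\rho_i},\qquad i=1,\dots,d,
$$
where $s_i=W[h_i]$, $\kappa_i=W[k_i]$ if $\rho_i>0$, and $\kappa_i=\eta_i$ otherwise. These components are independent, with variances $2/(1+\rho_i)$. This gives $\Sigma$ and $\eff$.

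The computation \eqref{xi} shows that $u=y$, with $y$ defined by \eqref{y}. This vector is standard normal and independent of $\cF$. So $U$ is a Wiener process on $\cE$, and $\Delta_\varepsilon\Longrightarrow q(W)$. The distribution function of $q(W)$ vanishes at $0$ and is positive and log-concave on $(0,\infty)$. Hence it is continuous, and the size tends to $\alpha$.

\textbf{\textit{Step 3.}} Under the local alternative, $X$ solves the null equation with $W$ replaced by $W+\int_0^\cdot A(X_s)\,\dd s$, and $A(X_t)\to a(t)$ uniformly. All the expansions above remain valid with this replacement. The limit of the residual process becomes $U+J(a-h^\top\langle g,a\rangle)$. By \eqref{sup} the limit law of $\Delta_\varepsilon$ is that of $q(W+Jb)$, where $b$ is the projection of $a-h^\top\langle g,a\rangle$ on $\cE$.

The projections of $a$ and $b$ on $\cE_0$ coincide, and
$$
\langle b,e_i\rangle=\langle a,e_i-\sigma_ig_i\rangle=\langle a,\rho_ie_i-\sigma_ik_i\rangle,\qquad i\le p .
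$$
By assumption $k_1,\dots,k_d$ span $\cN$. So the orthogonal complement of $h_1,\dots,h_d$ is the orthogonal sum of $\cE_0$ and the lines spanned by the unit vectors $\rho_ie_i-\sigma_ik_i$, $i\le p$. This proves the formula for $\|b\|$.
\end{pf}

\textbf{Example.} Let $d=1$, $\dot S>0$ and $q(w)^2=\int_0^1(w_t-tw_1)^2\dd t$. Then $\cN$ consists of the constants and $\rho={\rm I}^{-1/2}\int_0^1h\,\dd t>0$. The estimator is
$$
\bar\vartheta_\varepsilon=\vartheta^\circ_\varepsilon+\frac{\int_0^1\big(h(t)+\sqrt{\rm I}\,\big)\big[\dd X_t-S(\vartheta^\circ_\varepsilon,X_t)\,\dd t\big]}{{\rm I}+\sqrt{\rm I}\int_0^1h(t)\,\dd t},
$$
with $h$ and ${\rm I}$ taken at $\vartheta^\circ_\varepsilon$. So we only add the constant $\sqrt{\rm I}$ to the score function. Theorem \ref{T3} gives
$$
\int_0^1\big[U_\varepsilon(\bar\vartheta_\varepsilon,t)-t\,U_\varepsilon(\bar\vartheta_\varepsilon,1)\big]^2\dd t\Longrightarrow\int_0^1B_t^2\,\dd t .
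$$
The efficiency is $(1+\rho)/2$. If $c\le h\le4c$, then integrating $(4c-h)(h-c)\ge0$ gives $5c\int h\,\dd t\ge{\rm I}+4c^2\ge4c\sqrt{\rm I}$. Hence $\rho\ge4/5$ and the efficiency is at least $0.9$.

\section{The cases of MLE, MDE and half-sample}\label{S6}

\begin{Cor}
Let $q\ne0$ be a continuous seminorm on $C_0$. If the MLE is used in all models, or if the MDE is used in all models, then the limit law of $\Delta_\varepsilon$ is not the same for all models and all $\vartheta$.
\end{Cor}

\begin{pf}
Since $JL^2$ is dense in $C_0$, we have $\cN\ne L^2$. The functions $\sqrt2\cos(\omega_jt)$, $\omega_j=(j-\frac12)\pi$, form a basis of $L^2$. Choose $d$ of them, not all in $\cN$, as $\phi$ in the model \eqref{lin}. At $\vartheta=0$ some $\rho_i$ is less than $1$, so $\eff_q<1$.

The MLE has $\eff=1$, and so has the MDE at this point. Indeed, here $X_t-x_t=\varepsilon W_t$ and $\dot x=H$. For a component $h_i$ with frequency $\omega$ we have $\int_t^1H_i\,\dd s=\omega^{-2}h_i(t)$. The $H_i$ are orthogonal and $\|H_i\|^2=\omega^{-2}$. Therefore
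$$
\xi=\Big(\int_0^1HH^\top\dd t\Big)^{-1}\int_0^1H_tW_t\,\dd t=W[h].
$$
It remains to apply Theorem \ref{T2}.
\end{pf}

We return to the i.i.d.\ case. Consider the limit process \eqref{iid}, where the $h_i\in L^2$ are linearly independent, $\int h\,\dd t=0$, the pair $(B,\xi)$ is centered Gaussian and $\Ex\,\xi\,(\int h\,\dd B)^\top=\Id$.

\begin{Cor}
Suppose that for one continuous norm $q$ on $C_0$ the variable $q(B-\xi^\top H)$ has the law of $q(B)$. Then $\eff\le1/2$, and $\xi$ is not a function of $B$. If $\eff=1/2$, then \eqref{iid} is a Brownian bridge.
\end{Cor}

\begin{pf}
Write $B_t=W_t-tW_1$ with $W_1$ independent of $(B,\xi)$, and put $\tilde q(w)=q(w_t-tw_1)$. As $H_1=0$, we have $\tilde q(U)=q(B-\xi^\top H)$ and $\tilde q(W)=q(B)$. For $\tilde q$ the space $\cN$ consists of the constants, so $\Pi h=\Pi g=0$ and $\eff_{\tilde q}=1/2$. The three statements follow from (a), (c) and (b) of Theorem \ref{T1}.
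\end{pf}

The half-sample estimator has $\Sigma=2\,{\rm I}^{-1}$. So it cannot be improved in this class, even for one fixed parametric family and for the Kolmogorov--Smirnov statistic alone.

\section{On the assumptions of the lower bound}\label{S7}

The proof of Theorem \ref{T1} uses the lower tail of the statistic, whereas thresholds lie in the upper tail. For statistics of the Cram\'er--von Mises type this makes no difference.

\begin{Prop}
Let $q^2$ be a quadratic form. In Theorem \ref{T2} it is enough to suppose that, for each $\alpha$ in some interval, one threshold $c_\alpha$ satisfies $\Pb(q(U)>c_\alpha)=\alpha$ for all models and all $\vartheta$.
\end{Prop}

\begin{pf}
The variable $q(U)^2$ has the law of $\sum_k\lambda_k\eta_k^2$, with independent standard normal $\eta_k$ and summable $\lambda_k\ge0$. We show that its distribution function $F$ is real analytic on $(0,\infty)$. Then two such functions which agree at all the points $c_\alpha^2$ agree everywhere.

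Put $\varphi(z)=\prod_k(1+2\lambda_kz)^{-1/2}$. For $|\arg z|\le3\pi/4$ we have $|1+2\lambda z|\ge\max(2^{-1/2},1-2\lambda|z|)$. Hence
$$
\ln|\varphi(z)|\le C\sum_k\min(1,\lambda_k|z|)=o(|z|),
$$
and the same bound holds for all partial products. Let $\gamma$ consist of the two rays $1+te^{\pm3\pi i/4}$, $t\ge0$, oriented upwards. For finite sums, Laplace inversion and Jordan's lemma give
$$
F(x)=\frac1{2\pi i}\int_\gamma e^{zx}\varphi(z)\,\frac{\dd z}z,\qquad x>0 .
$$
By dominated convergence this extends to infinite sums. The integral is holomorphic in a neighbourhood of $(0,\infty)$.
\end{pf}

Next we drop the assumption that $(W,\xi)$ is Gaussian. We keep the joint convergence, $\Ex\,\xi=0$, $\Ex|\xi|^2<\infty$ and $\Ex\,\xi\,W[h]^\top=\Id$. For $d=1$ let $\xi^*=\langle H,W\rangle/\|H\|^2$. This is the limit error of the estimator which minimizes $\|U_\varepsilon(\vartheta,\cdot)\|$; denote its efficiency by $\eff^*$.

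\begin{Prop}
Under these weaker assumptions the following holds.
\begin{itemize}
\item[\rm(a)] If $U$ is a Wiener process on $\cE$, then $\eff\le\eff_q$.
\item[\rm(b)] Let $d=1$ and $q(w)=\|w\|$. If the limit law of $\Delta_\varepsilon$ is the same for all models and all $\vartheta$, then
$$
\eff\le\frac{1+\sqrt{1-\eff^*}}2 .
$$
In particular, $\eff\le1/2$ whenever $h(t)$ is proportional to $\cos(\pi t/2)$.
\end{itemize}
\end{Prop}

\begin{pf}
(a) Replace $(W,\xi)$ by a Gaussian pair with the same covariances. Then $\Sigma$ does not change and $U$ is still a Wiener process on $\cE$. So Theorem \ref{T1} applies.

(b) The proof of Theorem \ref{T2} does not use the law of $\xi$. It shows that $\|U\|$ is stochastically larger than $\|W\|$, so $\Ex\|U\|^2\ge\Ex\|W\|^2$. For every real $c$,
\begin{equation}\label{pyth}
\|W-cH\|^2=\|W-\xi^*H\|^2+\|H\|^2(c-\xi^*)^2 .
\end{equation}
Taking $c=\xi$ and $c=0$, we get $\Ex(\xi-\xi^*)^2\ge\Ex\,\xi^{*2}$. Normalize ${\rm I}=1$, and put $s=W[h]$ and $\beta=\sqrt{1-\eff^*}$. Then $\Ex\,\xi^{*2}=1/(1-\beta^2)$ and $\Ex(\xi^*-s)^2=\beta^2/(1-\beta^2)$. By the triangle inequality,
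$$
\Sigma=1+\Ex(\xi-s)^2\ge1+\frac{(1-\beta)^2}{1-\beta^2}=\frac2{1+\beta}.
$$
For $h=\sqrt2\cos(\pi t/2)$ we saw in Section \ref{S6} that $\xi^*=s$.
\end{pf}

The Gaussian assumption cannot simply be omitted from Theorem \ref{T1}. In the setting of (b) we have $\eff_q=1/2$, and Theorem \ref{T3} gives $\xi=s+\eta$. By \eqref{pyth}, the value $2\xi^*-\xi$ gives the same statistic as $\xi$. Choosing whichever of the two is nearer to $s$ preserves the law of $\|U\|$ and the moment conditions above. It gives an efficiency strictly greater than $1/2$ whenever $\eff^*<1$. We do not know the exact bound, model by model, for a single statistic and non-Gaussian estimators.

\end{document}
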